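\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Logic}{\ensuremath{\mathbf{CTL^*KP}}}
\newcommand{\prob}{\mathtt{Pr}}
\newcommand{\prior}{\mathtt{Prior}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\TA}{\mathrm{TA}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{A Trichotomy for Model Checking Probabilistic Temporal-Epistemic Logic with the Clock Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study model checking of \Logic, a propositional logic of knowledge, time and polynomial comparisons of probabilities, with respect to the clock semantics in finite partially observed Markov chains with rational probabilities. Van der Meyden and Patra left its decidability open. We show that the problem is equivalent to truth in first-order arithmetic, already for a fixed chain with three states and a single agent who observes nothing. We also classify all chains that have such a blind agent and a proposition naming each state. If every eigenvalue excited by the initial conditions has a real power, the theory of the chain is decidable. Otherwise, the theory has the degree of the second Turing jump if all reachable recurrent classes are deterministic cycles, and it is equivalent to true arithmetic if they are not. The upper bounds hold for arbitrary observations and labellings.
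\end{abstract}

\section{Introduction}

Model checking asks whether a finitely presented system satisfies a logical formula. When the system is randomized and its participants see only part of its state, many natural specifications are about what the participants believe. One may require that an observer's estimate of a secret never changes, or that a monitor will, with high probability, eventually become confident that a fault has occurred. Logics of knowledge and probability \cite{FH94}, combined with temporal logic, express such requirements. The second example has a feature that is central to this paper: one probability operator lies in the scope of another, with a temporal operator of unbounded reach between them.

Symbolic algorithms are available when the temporal operators have bounded reach \cite{HLM11}. Van der Meyden and Patra \cite{MP15} investigated whether this restriction can be lifted. They introduced the logic \Logic\ and proved that its model checking problem is undecidable for agents with perfect recall. They then turned to the \emph{clock semantics}, in which an agent knows only the time and its current observation. Here they proved undecidability for logics with explicit quantification over times or sets of times, extending the logic of \cite{BRS06}. For \Logic\ itself they observed, using \cite{AAOW15}, that the problem is at least as hard as the Skolem problem for linear recurrences, and they left it open.

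Later work has made progress on formulas \emph{without} nested probabilities. For an agent who observes nothing, these describe the sequence of distributions of a Markov chain. The $\omega$-regular properties of this sequence, over semialgebraic predicates, are decidable when at most three eigenvalues, counted with multiplicity, have modulus strictly between $0$ and $1$ \cite[Theorem~3]{ABK24}. A related result for sign sequences of recurrences is in \cite{Vah26}. For diagonalizable systems the problem reduces to positivity of simple linear recurrences \cite{KKN23}. Recent preprints report that this positivity problem and the Skolem problem are decidable (see \cite{Bac26}). One might therefore hope that the obstacle identified in \cite{MP15} is the only one, at least for small or diagonalizable chains.

We show that it is not. Model checking \Logic\ with the clock semantics is equivalent to truth in first-order arithmetic, even on a diagonalizable chain with three states. Since $\omega$-regular properties of computable sequences are decidable in the second Turing jump $\emptyset''$, the problem cannot be reduced to any such question about linear recurrences.

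We also determine which chains are responsible. For a chain with a blind agent and propositions naming its states, the set of true formulas is either decidable, or Turing equivalent to $\emptyset''$, or equivalent to true arithmetic. Which case occurs can be read from the eigenvalues and the transition graph. For example, a walk on a triangle that starts at a fixed vertex and advances with rational probability $p\in(0,1)$ has a decidable theory for $p=\frac13,\frac12,\frac23$. For every other such $p$ its theory is equivalent to true arithmetic.

Section~\ref{sec:lang} gives the definitions and states the classification. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds, where the difficulty is that the logic has neither variables nor past-time operators. An irrational rotation lets us define a sparse set of times. Probabilities of path formulas then count inside the gaps of this set, which yields bounded arithmetic. Finally, the probability of a union of rare future events reveals whether a search will ever succeed, and nesting this test yields unbounded quantifiers. The only Diophantine approximation needed is the theorems of Dirichlet and Hurwitz; nothing about the Skolem problem is used. Section~\ref{sec:concl} concludes. Sources of individual ideas are given where the ideas are used.

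\section{Probabilistic Knowledge}\label{sec:lang}

The models and the logic are those of \cite{MP15}. As we need only the clock semantics, we state it directly on the paths of the chain.

\subsection{Partially Observed Markov Chains}

A \emph{partially observed discrete-time Markov chain} (PO-DTMC) is a tuple $M=(S,PI,PT,(O_i)_i,\pi)$. Here $S$ is a finite set of states, $PI$ is a rational initial distribution, and $PT$ is a rational stochastic matrix. Each of finitely many agents $i$ has an observation function $O_i$ on $S$, and $\pi(s)$ is the set of atomic propositions true at $s$. We assume that unreachable states have been removed. A \emph{run} is a sequence $r=r(0)r(1)\ldots$ with $PI(r(0))>0$ and $PT(r(n),r(n+1))>0$ for all $n$. We write $\mu$ for the usual probability measure on runs.

An agent is \emph{blind} if its observation function is constant. We say that $M$ \emph{names its states} if for each state $s$ some proposition $p_s$ holds at $s$ only. Both devices are used in \cite{MP15}.

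\subsection{Probabilistic Temporal Epistemic Logic}

The formulas of \Logic\ are generated by
\[
\begin{array}{l}
\phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid X\phi \mid \phi\,U\phi \mid A\phi \mid K_i\phi \mid f(P,\ldots,P)\bowtie c,\\[3pt]
P ::= \prob_i(\phi)\mid\prior_i(\phi),
\end{array}
\]
where $f$ is a rational polynomial, $c$ is rational, and ${\bowtie}\in\{<,\le,=,\ge,>\}$. Formulas are evaluated at pairs $(r,n)$ of a run and a time. Propositions, Boolean connectives, $X$, $U$ and the abbreviations $F$ and $G$ have their usual linear-time meaning. The other clauses are as follows.
\begin{enumerate}
\item $(r,n)\models A\phi$ if $(r',n)\models\phi$ for all runs $r'$ that agree with $r$ up to time $n$.
\item $(r,n)\models K_i\phi$ if $(r',n)\models\phi$ for all runs $r'$ with $O_i(r'(n))=O_i(r(n))$.
\item The value of $\prob_i(\phi)$ at $(r,n)$ is the probability of $\{r' : (r',n)\models\phi\}$ conditional on $\{r' : O_i(r'(n))=O_i(r(n))\}$.
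\item The value of $\prior_i(\phi)$ at $(r,n)$ is the value of $\prob_i(\phi)$ at $(r,0)$.
\end{enumerate}
A comparison holds if it is true of these values. The \emph{theory} $\Th(M)$ is the set of formulas that hold at $(r,0)$ for every run $r$. The model checking problem is to decide, given $M$ and $\phi$, whether $\phi\in\Th(M)$.

\subsection{The Classification}

Partition the support of $PI$ into \emph{initial classes}, placing two states together if no agent's observation distinguishes them. For an initial class $o$, let $\mu^o_n(s)$ be the probability of starting in $o$ and being in $s$ at time $n$. As row vectors, $\mu^o_n=\mu^o_0PT^n$. An eigenvalue of $PT$ is \emph{active} if, for some $o$, it is a root of the monic polynomial $g$ of least degree with $\mu^o_0\,g(PT)=0$.

We say that $M$ \emph{rotates} if it has an active eigenvalue $\lambda$ such that no power $\lambda^k$, $k\geq1$, is real. We say that $M$ \emph{settles} if every recurrent state has exactly one successor. Intuitively, a chain that settles eventually stops making random choices. Both properties are decidable; the first amounts to testing whether the algebraic numbers $\lambda/\bar\lambda$ are roots of unity. Let $\TA$ be the set of first-order sentences true in $(\Nat,+,\times,<)$.

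\begin{theorem}\label{thm:main}
Let $M$ be a PO-DTMC that has a blind agent and names its states.
\begin{enumerate}
\item If $M$ does not rotate, then $\Th(M)$ is decidable.
\item If $M$ rotates and settles, then $\Th(M)$ is Turing equivalent to $\emptyset''$.
\item If $M$ rotates and does not settle, then $\Th(M)$ is many-one equivalent to $\TA$.
\end{enumerate}
\end{theorem}

This follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} below.

\subsection{Discussion}

For rational $p\in(0,1)$, let $M_p$ have named states $0,1,2$, initial state $0$ and a single blind agent. At each step it moves from $j$ to $j+1 \bmod 3$ with probability $p$, and otherwise stays at $j$. It does not settle. Its eigenvalues are $1$, $\lambda=1-p+pe^{2\pi\mathrm{i}/3}$ and $\bar\lambda$, and all are active.

The roots of unity in $\mathbb{Q}(e^{2\pi\mathrm{i}/3})$ are the sixth roots of unity. So $\lambda$ has a real power exactly when $\arg\lambda$ is a multiple of $\pi/6$. As $p$ increases from $0$ to $1$, the argument increases strictly from $0$ to $2\pi/3$, and it equals $\pi/6,\pi/3,\pi/2$ at $p=\frac13,\frac12,\frac23$. Together with the uniform upper bound in Theorem~\ref{thm:upper}, this gives the following.

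\begin{corollary}
$\Th(M_p)$ is decidable for $p\in\{\frac13,\frac12,\frac23\}$, and many-one equivalent to $\TA$ for all other rational $p\in(0,1)$. The general model checking problem for \Logic\ with the clock semantics is many-one equivalent to $\TA$.
\end{corollary}

For the middle case of Theorem~\ref{thm:main}, modify $M_{1/4}$ so that at each step it first falls into a new absorbing state with probability $\frac12$. Chains with two states, and reversible chains, have real eigenvalues and hence decidable theories.

Nesting is essential in these examples: temporal formulas over comparisons of the probabilities of the $p_s$ are decidable on all of them, by \cite{ABK24}. Note also that the clock and perfect recall semantics coincide when the only agent is blind, so the examples apply to both semantics.

\section{Upper Bounds}\label{sec:upper}

In this section the observations and the labelling are arbitrary.

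\begin{theorem}\label{thm:upper}
The model checking problem, with both $M$ and $\phi$ as input, is
\begin{enumerate}
\item decidable for chains that do not rotate;
\item decidable with oracle $\emptyset''$ for chains that settle;
\item many-one reducible to $\TA$ for arbitrary chains.
\end{enumerate}
\end{theorem}

A \emph{configuration} is a pair $(o,s)$ of an initial class and a state. It is \emph{possible} at time $n$ if $\mu_n^o(s)>0$. Write $\mu_n$ for the vector of all the $\mu^o_n(s)$. A \emph{state formula} is a proposition, a comparison, or a formula $A\phi$ or $K_i\phi$. Every formula is an LTL formula over its maximal state subformulas.

By induction on formulas, truth at $(r,n)$ depends only on $n$, the initial class of $r$ and the suffix $r(n)r(n+1)\ldots$. For a state formula it depends only on $n$ and the current configuration. The \emph{table} of a state formula is the sequence whose $n$th entry is the set of configurations possible at time $n$ in which the formula holds. To decide whether $\phi\in\Th(M)$, it suffices to know entry $0$ of the table of $A\phi$.

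\begin{lemma}\label{lem:tables}
Let $\chi$ be a state formula, and let $w_n$ list the $n$th entries of the tables of its maximal proper state subformulas. From $M$ and $\chi$ one can compute a finite set $Q$ with a parity condition, a rational stochastic matrix $B(w)$ on $Q$ for each potential value $w$ of $w_n$, and finitely many rational polynomials, with the following property.

Let $x_n(z)$ be the probability that the parity condition is met by the process that starts in $z\in Q$ and moves by $B(w_n),B(w_{n+1}),\ldots$. Then the $n$th entry of the table of $\chi$ is a known function of the signs of the polynomials at $(\mu_n,x_n,x_0)$.

If $M$ settles, one can also compute $Q_0\subseteq Q$ and $\epsilon>0$ such that the process is deterministic on $Q_0$, never leaves $Q_0$, and from any state and time reaches $Q_0$ within $|S|$ steps with probability at least $\epsilon$.
\end{lemma}

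\begin{proof}
We use the standard translations into deterministic parity automata \cite{Tho97}. The signs of the coordinates of $\mu_n$ determine the possible configurations, which deals with propositions.

Suppose $\chi$ is $A\phi$ or $K_i\phi$. For each configuration, the statement that all paths from it at time $n$ satisfy $\phi$ is an $\omega$-regular property of $w_nw_{n+1}\ldots$. Let $Q=Q_0$ be the disjoint union of deterministic parity automata for these properties.

Suppose $\chi$ is a comparison. For each argument $\phi$ of one of its terms, take a deterministic parity automaton for $\phi$ as an LTL formula. Form its product with the chain of configurations, using $w_n$ to find the letter read at time $n$. Let $Q$ be the disjoint union of these products. The probability of $\phi$ from a given configuration at time $n$ is then a coordinate of $x_n$. The value of $\prob_i(\phi)$ is the average of these coordinates over the configurations with the given observation, weighted by $\mu_n$. The value of $\prior_i(\phi)$ is such an average at time $0$. Clearing the positive denominators gives the polynomials. If $M$ settles, let $Q_0$ consist of the product states whose $S$-component is recurrent.
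\end{proof}

Note that $x_n=B(w_n)x_{n+1}$. This recurrence runs backwards in time, but with finitely much advice it can be run forwards.

\begin{lemma}\label{lem:advice}
Given a program for a sequence $B_0,B_1,\ldots$ of rational square matrices of one size, an algorithm with oracle $\emptyset''$ can find $n_0$ and an oracle-free program for rational matrices $C_n$ such that every real solution of $x_n=B_nx_{n+1}$ $(n\in\Nat)$ satisfies $x_n=C_nx_{n_0}$ for all $n$.
\end{lemma}

\begin{proof}
The images of $B_n\cdots B_m$ decrease as $m$ grows, and stabilize at a subspace $V_n$. We have $x_n\in V_n$ and $B_nV_{n+1}=V_n$. Thus $\dim V_n$ is nondecreasing, and equals its maximum $k$ from some $n_0$ on. Since $\dim V_n\ge j$ is a $\Pi^0_1$ statement, the oracle finds $k$ and $n_0$.

For $n\ge n_0$ we can compute $V_n$ by waiting until the rank of $B_n\cdots B_m$ falls to $k$. Moreover, $B_n:V_{n+1}\to V_n$ is then a bijection, and inverting it expresses $x_{n+1}$ in terms of $x_n$. For $n<n_0$, take $C_n=B_n\cdots B_{n_0-1}$.
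\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:upper}:}
In each case we describe the tables by induction on state formulas, using Lemma~\ref{lem:tables}.

(1) We compute each table as an ultimately periodic sequence. If $(w_n)$ is ultimately periodic, the process of Lemma~\ref{lem:tables} unfolds into a finite homogeneous Markov chain. Hence $(x_n)$ is an ultimately periodic sequence of rational vectors, which can be computed \cite{BK08}. Choose a multiple $N$ of its period such that $\lambda^N\ge0$ for every active $\lambda$.

Fix a residue $j$ and put $n=j+Nk$. Beyond a computable bound, each polynomial of Lemma~\ref{lem:tables} takes the form $\sum_l g_l(k)b_l^k$. Here the $b_l$ are distinct positive algebraic numbers and the $g_l$ are polynomials with real algebraic coefficients. Such a sum either vanishes identically or has the sign of its dominant term from a computable point on. So the new table is effectively ultimately periodic.

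(2) Using $\emptyset''$, we find an oracle-free program for each table. Suppose we have one for $(w_n)$. First apply Lemma~\ref{lem:advice} to the restriction of the process to $Q_0$. There the coordinates of $x_{n_0}$ are $0$ or $1$, according to which states occur infinitely often in a computable sequence, so the oracle finds them. This gives a program for $x_n(z)$, for all $n$ and all $z\in Q_0$. Following the process for $k|S|$ steps now approximates any $x_n(z)$ to within $(1-\epsilon)^k$.

Next apply Lemma~\ref{lem:advice} to the whole process. It gives $x_n=C_n\xi$, where $\xi$ is a fixed vector that we can approximate to any precision. It remains to find a program for the sign of $g(\xi)$, where $g$ is any given rational polynomial. Search for a finite set $I$ of rational polynomials such that
\begin{itemize}
\item every member of $I$ vanishes at $\xi$, and
\item every rational polynomial lies in the ideal generated by $I$ or is nonzero at $\xi$.
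\end{itemize}
Ideal membership is decidable and $g(\xi)\neq0$ is $\Sigma^0_1$, so the oracle can test these conditions. By Hilbert's basis theorem the search ends. With $I$ in hand, we decide whether $g(\xi)=0$ by ideal membership, and otherwise find its sign by approximation.

(3) We construct an arithmetical definition of each table. The probability that the process visits a given set between times $k$ and $m$ is a rational number computable from $(w_n)$. Letting $m\to\infty$ and then $k\to\infty$ gives the probability of infinitely many visits. Each $x_n(z)$ is a finite signed sum of such probabilities. So the signs required by Lemma~\ref{lem:tables} are arithmetically definable from $(w_n)$, uniformly in $M$ and $\chi$.
\hfill$\Box$

\section{Undecidability Results}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $M$ be a PO-DTMC that rotates, has a blind agent $\bot$ and names its states. Then $\Th(M)$ is $\Pi^0_2$-hard under many-one reductions. If $M$ does not settle, then $\TA$ is many-one reducible to $\Th(M)$.

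The formulas produced contain neither $A$ nor any $K_i$. If $M$ has only one initial class, their only probability operator is $\prob_\bot$.
\end{theorem}

We fix such an $M$ for the rest of the section. Finitely many constants depending on $M$ will be built into the reductions. Given these constants, all constructions of formulas below are effective.

Irrational rotations are also the source of undecidability in the work of Karimov, Nieuwveld and Ouaknine \cite{KNO26} on first-order theories of recurrences with two dominant roots. Their argument, like the mixed-time argument of \cite{MP15}, compares values at several quantified positions. No such quantification is available here.

\subsection{Background}

Write $\prob$ for $\prob_\bot$. The value of $\prob(\phi)$ at time $n$ is $\mu\{r:(r,n)\models\phi\}$, whatever the current run. A function of time is \emph{expressible} if it has the form $g(\prob(\phi_1),\ldots,\prob(\phi_k))$, where $g$ is first-order definable without parameters in the ordered field of reals. This allows real algebraic constants, roots, definitions by cases, and division (with $x/0=0$). A set of times is \emph{definable} if it is the set of times at which some Boolean combination of comparisons of $\prob$-terms holds. We use the same name for the set and the formula.

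By Tarski's effective quantifier elimination \cite{Tar51}, every first-order condition on the values of expressible functions gives a definable set. The indicator of a definable set $\phi$ is expressible, as $\prob(\phi)$. If $f$ is expressible, so is $n\mapsto f(n+1)$: replace each $\prob(\phi_j)$ by $\prob(X\phi_j)$.

We write $[\cdot]$ for the $0$--$1$ value of a condition, and $\|x\|$ for the distance from $x$ to the nearest integer. Hurwitz's strengthening of Dirichlet's theorem states that every irrational $x$ has infinitely many reduced fractions $p/m$ with $|x-p/m|<1/(\sqrt5\,m^2)$ \cite{HW79}.

We extract two things from $M$.

\paragraph{A rotation.}
Let $\lambda=\rho e^{2\pi\mathrm{i}\theta}$ be an eigenvalue with no real power that is active for the class $o$. Then $\theta$ is irrational. Also $0<\rho<1$, since eigenvalues of modulus $1$ of a stochastic matrix are roots of unity. The formula
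\[
\chi_o=\bigwedge_i\Bigl(\prior_i\Bigl(\bigvee_{s:\,O_i(s)=O_i(o)}p_s\Bigr)=1\Bigr)
\]
holds exactly on the runs that start in $o$. If there is only one initial class, we take $\chi_o=\mathit{true}$ instead. Thus $\mu_n^o(s)=\prob(\chi_o\wedge p_s)$ is expressible.

Write the minimal polynomial of $\mu^o_0$ as $(x-\lambda)g(x)$. The vector $v=\mu_0^o\,g(PT)$ is nonzero, and $\mu_n^o\,g(PT)=\lambda^nv$. So the real and imaginary parts of $\lambda^n$ are expressible. The same then holds for $\rho^n$, and for $e^{2\pi\mathrm{i}(jn+k)\theta}$ with fixed integers $j,k$.

\paragraph{A coin.}
Some state $s$ has two distinct successors in its own strongly connected component. Otherwise each diagonal block of $PT$, in its decomposition into components, would be zero or a weighted cycle, and every eigenvalue would have a real power. Fix such an $s$. If $M$ does not settle, choose $s$ to be recurrent.

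Extend the two transitions to paths $\mathsf{a}s$ and $\mathsf{b}s$, where the words $\mathsf a$ and $\mathsf b$ begin with $s$ and contain no other occurrence of $s$. Let $\ell=|\mathsf a|+|\mathsf b|$, and let $q$ be the product of the probabilities of these two paths from $s$. Then $0<q\le\frac14$. Call a time \emph{live} if $\prob(p_s)>0$ at that time. There is a live time, and if $n$ is live then so is $n+\ell$.

\subsection{Matrix Products as Probabilities}

Intuitively, the coin lets a run spell out a computation of a weighted automaton, and a temporal formula can check this computation. The automaton's input is the future sequence of values of expressible functions.

\begin{lemma}\label{lem:read}
Let $k,b,H$ be positive integers with $2^{H-3}\ge4bk(k+1)$, and put $h=H\ell$ and $\beta=q^H$. Let $B(n)$ be a $k\times k$ matrix and $y(n)$ a column vector, whose entries are expressible functions with values in $\{-b,\ldots,b\}$. Put
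\[
R(n)=\sum_{j\ge0}\beta^j\bigl(B(n)B(n+h)\cdots B(n+(j-1)h)\,y(n+jh)\bigr)_1 .
\]
There are formulas $\phi^+,\phi^-$ such that $\prob(\phi^+)-\prob(\phi^-)=\beta\,\prob(p_s)\,R(n)$ at every time $n$. Hence $R$ agrees with an expressible function at all live times. If the entries are nonnegative, then $\prob(\phi^-)=0$.
\end{lemma}

\begin{proof}
A \emph{codeword} is a word $\mathsf{aaab}\,z_1\cdots z_{H-3}\,\mathsf{bb}$ with each $z_j\in\{\mathsf{ab},\mathsf{ba}\}$. There are $2^{H-3}$ codewords $c$. Each has length $h$, and the path $cs$ has probability $\beta$ from $s$. A run is cut uniquely into loops at the occurrences of $s$. A codeword ends in $\mathsf b$, and has three consecutive loops $\mathsf a$ only at its start. Therefore:
\begin{quote}
$(*)$ If a run continues with $c_0\cdots c_js$ for codewords $c_0,\ldots,c_j$, then no word $cs$, with $c$ a codeword, begins strictly inside any of $c_0,\ldots,c_j$.
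\end{quote}

A \emph{label} is a tuple $e=(i,\sigma,i',\sigma',a)$ with $i\in\{1,\ldots,k\}$, $i'\in\{1,\ldots,k,\mathit{stop}\}$, $\sigma,\sigma'\in\{+1,-1\}$ and $a\in\{1,\ldots,b\}$. Its \emph{guard} $\gamma_e$ is the definable condition $\sigma\sigma'B(n)_{ii'}\ge a$, where $B(n)_{i,\mathit{stop}}$ means $y(n)_i$. The \emph{successors} of $e$ are the labels beginning with $(i',\sigma')$; there are none if $i'=\mathit{stop}$. The label is \emph{initial} if $(i,\sigma)=(1,+1)$, and \emph{$\pm$-final} if $(i',\sigma')=(\mathit{stop},\pm1)$.

Assign distinct codewords $c_e$ to the labels. Let $\langle e\rangle$ be the formula, built from $X$ and the state names, which says that the run continues with $c_es$. Define
\[
\begin{array}{l}
\psi=\bigwedge_e\Bigl(\langle e\rangle\Rightarrow\gamma_e\wedge X^h\bigvee_{e'\text{ successor of }e}\langle e'\rangle\Bigr),\\[6pt]
\phi^\pm=\Bigl(\bigvee_{e\text{ initial}}\langle e\rangle\Bigr)\wedge\Bigl(\psi\ U\bigvee_{e\ \pm\text{-final}}(\langle e\rangle\wedge\gamma_e)\Bigr).
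\end{array}
\]
Call $e_0\ldots e_j$ \emph{$\pm$-admissible} at $n$ if $e_0$ is initial, each label is a successor of the one before, $e_j$ is $\pm$-final, and the guard of each $e_l$ holds at time $n+lh$. We claim that $\phi^\pm$ holds at $n$ exactly when the run continues with $c_{e_0}\cdots c_{e_j}s$ for such a sequence.

Such a continuation satisfies $\phi^\pm$, because by $(*)$ the formula $\psi$ is vacuous between the starts of the codewords. Conversely, suppose $\phi^\pm$ holds, with the until fulfilled at time $n'$. Let $j$ be greatest with $n+jh\le n'$. Applying $\psi$ at $n,\ldots,n+(j-1)h$ shows that the run continues with $c_{e_0}\cdots c_{e_j}s$, for a chain of successors whose first $j$ guards hold. By $(*)$ we have $n'=n+jh$, so $e_j$ is $\pm$-final and its guard holds. This proves the claim.

Distinct admissible sequences give disjoint events, and one of length $j+1$ has probability $\prob(p_s)\beta^{j+1}$. The number of $+$-admissible sequences of this length, minus the number of $-$-admissible ones, is the coefficient of $\beta^j$ in $R(n)$. Disjointness also shows that the series converges absolutely.
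\end{proof}

\subsection{A Sparse Set of Times}

The times at which $n\theta$ lies in a fixed arc have bounded gaps. To obtain large gaps we use the long repetitions in codings of rotations, which are familiar from transcendence proofs for Sturmian expansions \cite{FM97}. We sample two codings at different rates, so that they have the same frequency but differ in phase by essentially $n\theta$. We then ask whether they agree for a time proportional to $n$.

\begin{lemma}\label{lem:sparse}
There are a definable set $Y_0$ of live times and a constant $c>0$ such that, for infinitely many $n\in Y_0$, the interval $(n,(1+c)n]$ contains no element of $Y_0$.
\end{lemma}

\begin{proof}
Fix a live time $n_0$ and write $\nu=n-n_0$. Let $\omega(x)=1$ if $x \bmod 1\in[0,\frac12)$, and $\omega(x)=0$ otherwise. Write $q=q_1/q_2$ with positive integers $q_1<q_2$. Choose $J$ so large that $2^{J-3}\ge8q_2$ and
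\[
\tau:=q_1q^J=q_2q^{J+1}\le\tfrac13 .
\]
Put $\eta=J(J+1)\ell\theta$. Apply Lemma~\ref{lem:read} twice with $k=1$: first with $H=J$, $B=q_1$ and $y=\omega((J+1)\nu\theta)$, and then with $H=J+1$, $B=q_2$ and $y=\omega(J\nu\theta)$. Subtracting shows that
\[
\delta(n)=\sum_{k\ge0}\tau^k\bigl(\omega((J+1)\nu\theta+k\eta)-\omega(J\nu\theta+k\eta)\bigr)
\]
is expressible at live times. Let $L(n)\in\Nat\cup\{\infty\}$ be the index of the first nonzero term. Then $\frac12\tau^{L(n)}\le|\delta(n)|\le\frac32\tau^{L(n)}$.

For a positive integer $e$, let $Y_0$ be the definable set of live $n$ with $|\delta(n)|^e\le\rho^n$. Define $\alpha>0$ by $\tau^\alpha=\rho^{1/e}$, so that $\alpha$ is small when $e$ is large. For live $n$,
\begin{equation}\label{eq:L}
L(n)\ge\alpha n+1\ \Longrightarrow\ n\in Y_0\ \Longrightarrow\ L(n)\ge\alpha n-1 .
\end{equation}

\emph{For large $e$, the set $Y_0$ is infinite.} Put $\zeta=\ell\theta$ and $b=2(J+1)$. We first show that, for some $c_1>0$, infinitely many $m$ satisfy
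\begin{equation}\label{eq:approx}
\|m\zeta\|<1/m\qquad\text{and}\qquad\|j\zeta\|>b\,\|m\zeta\|\quad\text{for }1\le j\le c_1m .
\end{equation}
If $\iota=\inf_{j\geq1}j\|j\zeta\|$ is positive, take $c_1=\iota/b$ and any $m$ with $\|m\zeta\|<1/m$. If $\iota=0$, there are infinitely many reduced fractions $p/m$ with $m|m\zeta-p|<1/(b+1)$. For these and $1\le j<m$ we have $\|j\zeta\|\ge1/m-|m\zeta-p|>b|m\zeta-p|$, so $c_1=\frac12$ works.

Take a large $m$ satisfying (\ref{eq:approx}), and the live time $n=n_0+\ell m$. Then $\nu\theta\equiv\varepsilon\pmod 1$ with $|\varepsilon|=\|m\zeta\|$. Term $0$ of $\delta(n)$ vanishes, since $J\varepsilon$ and $(J+1)\varepsilon$ are small and have the same sign. If term $k\ge1$ is nonzero, the closed interval between $k\eta+J\varepsilon$ and $k\eta+(J+1)\varepsilon$ contains a multiple of $\frac12$. Thus $\|2k\eta\|\le b|\varepsilon|$. As $2k\eta=2J(J+1)k\zeta$, (\ref{eq:approx}) gives $L(n)>c_1m/(2J(J+1))$. Fix $e$ so that $\alpha<c_1/(2J(J+1)\ell)$. By (\ref{eq:L}), all sufficiently large such $n$ lie in $Y_0$.

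\emph{The set $Y_0$ has large gaps.} Let $p/Q$ be a reduced fraction with $|\eta-p/Q|<1/Q^2$ and $Q$ large. For $0\le k<Q$, the point $k\eta$ is at distance less than $1/Q$ from $kp/Q$, and the latter points run through all multiples of $1/Q$ modulo $1$. So every open arc of length $3/Q$ contains one of the points $k\eta$, and an arc of length $a/Q$ contains at most $a+3$ of them. The same holds for any translate of these points.

Let $N=(Q+1)/\alpha$, and suppose $n\in Y_0$ and $n\ge N$. Then $L(n)\ge Q$ by (\ref{eq:L}). The set of $x$ with $\omega(x)\ne\omega(x+\nu\theta)$ contains an open arc of length $\|\nu\theta\|$, and the points $J\nu\theta+k\eta$ with $0\le k<Q$ avoid it. Hence $\|\nu\theta\|<3/Q$, and so $\|\nu\eta\|<3J(J+1)\ell/Q$. Among any $Q$ consecutive values of $\nu$, at most $6J(J+1)\ell+3$ satisfy this inequality. It follows that $|Y_0\cap[N,2N]|<c_2$ for an integer $c_2$ independent of $Q$.

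Put $1+c=2^{1/c_2}$ and split $(N,2N]$ into $c_2$ intervals of the form $(x,(1+c)x]$. One of them misses $Y_0$. The largest $n\in Y_0$ with $n\le x$ then has the required property. Since $Y_0$ is infinite and $Q$ can be arbitrarily large, there are infinitely many such $n$.
\end{proof}

From now on, fix an $H$ for which Lemma~\ref{lem:read} applies with $k=6$ and $b=2$, and let $h=H\ell$ and $\beta=q^H$. A \emph{track} is a residue class of times modulo $h$. For a definable set $Y$, let $\dist_Y(n)$ be the least $d\geq0$ with $n+dh\in Y$, or $\infty$ if there is none. Taking $k=1$, $B(n)=[n\notin Y]$ and $y(n)=[n\in Y]$ in Lemma~\ref{lem:read} gives a formula $\phi_Y$ with
\begin{equation}\label{eq:dist}
\prob(\phi_Y)=\prob(p_s)\,\beta^{\dist_Y(n)+1}\quad\text{at time }n .
\end{equation}

Choose a positive integer $e'$ so large that the number $\kappa>0$ given by $\beta^\kappa=\rho^{1/e'}$ satisfies $2\kappa h\le c$. Since $\beta^{\kappa n}$ is expressible, (\ref{eq:dist}) lets us compare distances with multiples of $\kappa n$ at live times. In particular, the set of \emph{markers}
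\[
Y=\{n\in Y_0 : 1+\dist_{Y_0}(n+h)>2\kappa n\}
\]
is definable. By Lemma~\ref{lem:sparse} it is infinite. Markers $m<m'$ on the same track satisfy $m'>(1+2\kappa h)m$.

For a marker $m$, put $D(m)=\lfloor\kappa m/(1+\kappa h)\rfloor$. The \emph{window} of $m$ consists of the times $m-dh$ with $0\le d\le D(m)$, and we say that $m-dh$ has \emph{height} $d$. The window lies in $[m/(1+\kappa h),m]$, and hence after all earlier markers on its track. A time $n$ lies in a window exactly when $\dist_Y(n)\le\kappa n$, and its height is then $\dist_Y(n)$.

A track containing a marker is live from that marker on. So, apart from finitely many times, window times are live, the set of window times is definable, and each marker $m$ has a next marker $m^+$ on its track. We say that something holds at \emph{late} times if it holds at all but finitely many times. The exceptions will not matter, because our constructions consult only the future. Finally, we record that
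\begin{equation}\label{eq:mono}
\text{if $n$ has height $d$ and $m\ge n$ is a marker on any track, then }D(m^+)\ge d .
\end{equation}
Indeed, $\kappa m^+/(1+\kappa h)\ge\kappa m\ge\kappa n\ge d$.

\subsection{Counting}

Each window is a countdown from $D(m)$ to $0$, and the countdowns become arbitrarily long. We regard them as copies of initial segments of $\Nat$. A function $f:\Nat\to\mathbb R$ is \emph{represented} if some expressible function takes the value $f(d)$ at every late window time, where $d$ is the height of that time. A set of heights is represented if its indicator is.

Represented functions are closed under operations definable in the real field. They are also closed under the shift $d\mapsto f(d-1)$, with value $0$ at $d=0$, since advancing $h$ steps lowers a positive height by one.

\begin{lemma}\label{lem:rec}
Let $v(d)=B(d)v(d-1)$ for $d\ge1$, in dimension at most $3$. Suppose that the entries of $v(0)$ and $B(d)$ lie in $\{-2,\ldots,2\}$, and that the entries of $B$ are represented. Then each coordinate $f$ of $v$ is represented. Moreover, there are expressible functions whose values at late times in the window of a marker $m$ are $f(D(m^+))$ and $f(D(m^{++}))$.
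\end{lemma}

\begin{proof}
We may assume that $f$ is the first coordinate. In Lemma~\ref{lem:read}, use the matrix $B(d)$ and the vector $0$ at times of height $d\ge1$, and the matrix $0$ and the vector $v(0)$ at markers. (At exceptional times, replace any entry that is out of range by $0$.) At a late time of height $d$ the resulting sum is $\beta^df(d)$. Dividing by $\beta^d$ gives $f(d)$.

For $f(D(m^+))$, put two waiting coordinates in front. The first passes to itself with weight $1$ until it meets a marker, where it passes to the second. The second passes to itself until it meets a window time, where it behaves as the coordinate $f$. That time has height $D(m^+)$. So the sum at time $n$ is $\beta^{(m^+-n)/h}f(D(m^+))$, and we divide by the corresponding sum for the constant function $1$. For $f(D(m^{++}))$, use a third waiting coordinate to skip one more marker.
\end{proof}

For $E,C\subseteq\Nat$ and $d\geq1$, let $\#[E,C](d)$ be the number of elements of $E$ in $(d^-,d]$, where $d^-$ is the largest element of $C\cup\{0\}$ less than $d$. Put $\#[E,C](0)=0$. When $E$ and $C$ are represented we call this function a \emph{count}. Counts are represented, by Lemma~\ref{lem:rec} and the recurrence
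\[
\#[E,C](d)=[d-1\notin C]\cdot\#[E,C](d-1)+[d\in E].
\]
In particular, $d=\#[\Nat,\emptyset](d)$ is represented.

\begin{lemma}\label{lem:inf}
For each represented set $E$ there is a formula that belongs to $\Th(M)$ if and only if $E$ is infinite.
\end{lemma}

\begin{proof}
Let $f=\#[E,\emptyset]$. Using $GF$, assert that infinitely many markers $m$ satisfy $f(D(m^{++}))>f(D(m^+))$. Some track has infinitely many markers, and along every such track $D$ is nondecreasing and unbounded. So the assertion holds exactly when $f$ is unbounded.
\end{proof}

Next we arrange for the heights to enumerate tuples of numbers.

\begin{lemma}\label{lem:cells}
Let $k\geq1$, and let $N_0$ be at least a certain bound computable from $k$. There are heights $\mathrm{cell}(N,y_1,\ldots,y_k)$, for $N\ge N_0$ and $0\le y_1,\ldots,y_k<N$, that increase strictly in the lexicographic order of their arguments. The set of these cells is represented, and there are represented functions whose values at each cell are $N,y_1,\ldots,y_k$.
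\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rec}, the real and imaginary parts of $(2+\mathrm i)^d$ are represented. Write $(2+\mathrm i)/\sqrt5=e^{2\pi\mathrm i\psi}$. Then $\psi$ is irrational, because $(3+4\mathrm i)/5$ is not an algebraic integer. The set
\[
V_0=\{d\ge1 : d\,|e^{2\pi\mathrm i d\psi}-1|\le3\}
\]
is represented. We have $|e^{2\pi\mathrm id\psi}-1|=2\sin(\pi\|d\psi\|)$ and $1/\sqrt5<3/(2\pi)<12/25$. So $V_0$ is infinite by Hurwitz's theorem, and all its large elements satisfy $\|d\psi\|\le12/(25d)$.

Let $p_d$ be the integer nearest to $d\psi$. A given rational number equals $p_d/d$ for only finitely many $d$. Hence infinitely many consecutive elements $d<d'$ of $V_0$ satisfy
\[
1\le|d'p_d-dp_{d'}|\le\tfrac{12}{25}\,(d'/d+d/d'),
\]
which forces $d'\ge\frac43d$. The represented set $V=\{d\in V_0 : 4\,\#[\Nat,V_0](d)\ge d\}$ is therefore infinite. Its elements $g_0<g_1<\cdots$ satisfy $g_i\ge\frac43g_{i-1}$. So the block $(g_{i-1},g_i]$ has length at least $\frac14(\frac43)^i$. We require $N_0\geq1$ to be so large that this is at least $(k+1)i$ for all $i\ge N_0^{k+1}$. On this block, the index $i=\#[V,\emptyset](d)-[d\in V]$ and the offset $x=d-g_{i-1}=\#[\Nat,V](d)$ are represented.

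Define $z_j=\lfloor f_j(i,z_0,\ldots,z_{j-1})\rfloor$ for $0\le j\le k$, where
\[
f_0=i^{1/(k+1)},\qquad f_j=\Bigl(i-z_0^{k+1}-\sum_{1\le l<j}z_lz_0^{k-l}\Bigr)\Big/z_0^{k-j}\quad(j\ge1).
\]
These values lie in $[0,i]$. We compute the floors by counting, in $k+1$ consecutive stretches of the block. Inductively, let $E_j$ be the represented set of heights $d$ with
\[
1\le x-ji\le\min\bigl(i,\ f_j(i,\#[E_0,V](d),\ldots,\#[E_{j-1},V](d))\bigr).
\]
By induction, for $i\ge N_0^{k+1}$ the count $\#[E_j,V]$ equals $z_j$ at all heights of the block with $x\ge(j+1)i$, and in particular at $g_i$.

The cells are the $g_i$ with $i\ge N_0^{k+1}$ and $z_1<z_0$. Their indices are exactly the numbers $i=N^{k+1}+\sum_jy_jN^{k-j}$ with $N\ge N_0$ and $0\le y_j<N$. For such an index, $z_0=N$ and $z_j=y_j$.
\end{proof}

\subsection{Unbounded Search}

So far, the value of a represented function at $d$ depends only on heights up to $d$. The next lemma gives access to all greater heights. It is the only place where we need $s$ to be recurrent.

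Intuitively, each height that we are searching for gives rise to a rare event in some later window. The probabilities of these events are summable, so the probability that at least one of them occurs reveals the order of magnitude of the largest. Summable chances of failure play a similar role in probabilistic B\"uchi automata \cite{BG05}.

\begin{lemma}\label{lem:tail}
Suppose that $s$ is recurrent. There is an integer $\Lambda\geq1$ with the following property. Let $E,E'$ be represented sets and let $u,t$ be counts. Suppose that $u$ is injective on $E$, and that $\Lambda$ divides $u$ on $E$ and divides $t$ on $E'$. Then the following set is represented:
\[
\{d\in E' : u(d')<t(d)\text{ for some }d'\in E\text{ with }d'>d\}.
\]
\end{lemma}

\begin{proof}
In the chain $PT^h$, the state $s$ is recurrent and has a self-loop, so $PT^{jh}(s,s)$ has a positive limit. Hence there is $c_0\in(0,1]$ with $\prob(p_s)\ge c_0$ at all late live times. Choose $\Lambda$ with $2^\Lambda c_0\beta^2>2(h+1)$.

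Let $W(d)=\sum2^{-u(d')}$, the sum being over $d'\in E$ with $1\le d'\le d$. By injectivity, $W$ has a finite limit $W_\infty$. If $u=\#[E_1,C_1]$, the vector $v(d)=(2^dW(d),\,2^{d-u(d)},\,2^d)$ satisfies $v(0)=(0,1,1)$ and
\[
\begin{array}{l}
v_3(d)=2v_3(d-1),\\[2pt]
v_2(d)=2^{1-[d\in E_1]}\bigl([d-1\in C_1]\,v_3(d-1)+[d-1\notin C_1]\,v_2(d-1)\bigr),\\[2pt]
v_1(d)=2v_1(d-1)+[d\in E]\,v_2(d).
\end{array}
\]
By Lemma~\ref{lem:rec}, $W=v_1/v_3$ is represented, and $W(D(m^+))$ and $W(D(m^{++}))$ are expressible at late times in the window of $m$.

Put $\Delta(m)=W(D(m^{++}))-W(D(m^+))$. Let $Z$ be a definable set whose late elements are the window times with $\beta^x\le\Delta(m)$, where $x$ is the height and $m$ is the marker of the window. For a late time $n$ of height $d$ in the window of $m$, consider the expressible quantities
\[
\Theta(n)=\prob\bigl(F(Z\wedge\phi_Y)\bigr),\qquad\Psi(n)=\Theta(n)+\bigl(W(D(m^{++}))-W(d)\bigr).
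\]
Both summands of $\Psi$ are nonnegative, by (\ref{eq:mono}). The number $\Theta(n)$ is the probability of a union of events, one for each $n'\ge n$ in $Z$. By (\ref{eq:dist}), the event for a time of height $x$ has probability between $c_0\beta^{x+1}$ and $\beta^{x+1}$.

We first bound $\Psi$ from above. Each $n'\geq n$ in $Z$ lies in the window of a marker $m'\ge n$. The events from this window have total probability at most $\Delta(m')\beta/(1-\beta)\le\Delta(m')$. On each of the $h$ tracks, the sum of $\Delta(m')$ over the markers $m'\ge n$ telescopes, and by (\ref{eq:mono}) it is at most $W_\infty-W(d)$. Therefore
\begin{equation}\label{eq:up}
\Psi(n)\le(h+1)\bigl(W_\infty-W(d)\bigr).
\end{equation}

Next let $d'\in E$ satisfy $d'>d$ and $u(d')\le d$. We claim that
\begin{equation}\label{eq:down}
\Psi(n)\ge c_0\beta^2\,2^{-u(d')}.
\end{equation}
If $d'\le D(m^{++})$, the second summand of $\Psi(n)$ is at least $2^{-u(d')}$. Otherwise some marker $m'>m$ on the same track has $D({m'}^{+})<d'\le D({m'}^{++})$, so that $\Delta(m')\ge2^{-u(d')}$. Let $x\in\Nat$ be least with $\beta^x\le2^{-u(d')}$. Then $\beta^x\ge\beta\,2^{-u(d')}$, and $x\le u(d')\le d\le D(m')$ by (\ref{eq:mono}). So the window of $m'$ has a time of height $x$. This time is later than $n$ and lies in $Z$. Hence $\Theta(n)\ge c_0\beta^{x+1}$, which proves (\ref{eq:down}).

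Now let $d\in E'$. If some $d'\in E$ with $d'>d$ has $u(d')<t(d)$, then $u(d')\le t(d)-\Lambda$ by divisibility. Since $t(d)\le d$, (\ref{eq:down}) applies and gives
\[
\Psi(n)>2(h+1)\,2^{-t(d)}.
\]
If there is no such $d'$, injectivity gives $W_\infty-W(d)\le2\cdot2^{-t(d)}$, and by (\ref{eq:up}) the displayed inequality fails. So this inequality, together with $d\in E'$, represents the required set.
\end{proof}

\subsection{Encoding Arithmetic}

We collect these tools in a small programming language. A \emph{bounded formula} is a first-order formula of arithmetic, evaluated at a \emph{stage} $N$ by letting its quantifiers range over $\{0,\ldots,N-1\}$. Its terms keep their usual values in $\Nat$. Given a first stage $N_0$, a \emph{program} defines functions $f_1,\ldots,f_p$ of $N\ge N_0$, with $0\le f_j(N)\le N$. Each $f_j$ is given by one of the following instructions, where $l<j$.
\begin{description}
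\item[Count:] $f_j(N)$ is the number of $a<N$ such that $\Phi(a,N,f_1(N),\ldots,f_{j-1}(N))$ holds at stage $N$, for a bounded formula $\Phi$.
\item[Delay:] $f_j(N)=f_l(N-1)$ for $N>N_0$, and $f_j(N_0)=0$.
\item[Search:] $f_j(N)=\min\bigl(\{N\}\cup\{f_l(N') : N'\ge N,\ f_l(N')<N'\}\bigr)$. This is permitted only if, for every choice of $N_0$, the function $f_l$ is injective on $\{N : f_l(N)<N\}$.
\end{description}
The program \emph{accepts} if $f_p(N)>0$ for infinitely many $N$.

\begin{lemma}\label{lem:prog}
Given a program, which may use Search only if $s$ is recurrent, one can compute $N_0$ and a formula that belongs to $\Th(M)$ if and only if the program accepts with first stage $N_0$.
\end{lemma}

\begin{proof}
Put the bounded formulas in prenex form. Adding dummy quantifiers, assume that each has $k-2$ quantifiers, where $k\ge3$. Apply Lemma~\ref{lem:cells} with $N_0>p+1$, and also $N_0>\Lambda$ if Search is used. The cells with first argument $N$ form stage $N$. Let $C$ be the represented set of last cells of stages.

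We construct represented sets $E_j$ of cells with $y_1=j$, such that $E_j$ has exactly $f_j(N)$ cells in stage $N$. Once this is done for $j$, the count $\#[E_j,C]$ supplies the value $f_j(N)$ at every cell of stage $N$ with $y_1>j$. The result then follows from Lemma~\ref{lem:inf} applied to $E_p$.

\emph{Count.} Use $y_2$ for $a$, and $y_3,\ldots,y_k$ for the quantified variables, from outermost to innermost. For $2\le i\le k$, let $T_i$ be the set of cells with $y_1=j$ and $y_{i+1}=\cdots=y_k=N-1$ at which $\Phi$, stripped of its quantifiers on $y_3,\ldots,y_i$, is true. The set $T_k$ is given by a quantifier-free condition, so it is represented.

For $i\geq3$, let $C_i$ be the set of all cells with $y_i=\cdots=y_k=N-1$. At a cell of $C_i$ with $y_1=j$, the count $\#[T_i,C_i]$ is the number of values of $y_i$ that make the stripped formula true. We obtain $T_{i-1}$ by requiring this count to be positive or to equal $N$, according to the quantifier on $y_i$. Take $E_j=T_2$.

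\emph{Delay.} Split $C$ into two sets $C',C''$ by taking alternate elements. These are represented, by Lemma~\ref{lem:rec} applied to $v(d)=(-1)^{[d\in C]}v(d-1)$. At each cell of stage $N$,
\[
\max\bigl(\#[E_l,C'],\#[E_l,C'']\bigr)-\#[E_l,C]=f_j(N).
\]
Let $E_j$ consist of the cells with $y_1=j$, with $y_2$ less than this value, and with $y_3=\cdots=y_k=0$.

\emph{Search.} Let $T$ be the set of cells with $y_1=j$, $y_3<\Lambda$ and $y_4=\cdots=y_k=0$. Let $T'$ be its subset with $y_2<f_l(N)$, and let $E'$ be its subset with $y_3=\Lambda-1$. Let $E$ be the set of last cells of the stages with $f_l(N)<N$. Put $u=\#[T',C]$ and $t=\#[T,C]$.

Then $u=\Lambda f_l(N)$ on $E$, and $t=\Lambda(y_2+1)$ on $E'$. So Lemma~\ref{lem:tail} applies. It represents the set of cells of $E'$ for which some $N'\ge N$ has $f_l(N')<N'$ and $f_l(N')\le y_2$. Let $E_j$ consist of the other cells of $E'$. These are the ones with $y_2<f_j(N)$.
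\end{proof}

It remains to write the programs. The use of Search below is a form of Dekker's method of true stages \cite{Dek54}: an enumeration is complete below $a$ once no number below $a$ will ever be enumerated again.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:lower}:}
Every recursively enumerable relation is Diophantine \cite{Mat93}. Hence the set of true sentences $\forall a\,\exists\bar y\,(P(a,\bar y)=0)$, with $P$ an integer polynomial, is $\Pi^0_2$-complete. Given such a sentence, let $f_1(N)$ count the $a<N$ for which $\forall a'\,(a'\le a\Rightarrow\exists\bar y\,P(a',\bar y)=0)$ holds at stage $N$. This function is nondecreasing, and it is unbounded exactly when the sentence is true. Let $f_2$ be its Delay, and let $f_3(N)$ count the $a<N$ for which $f_2(N)<f_1(N)$. Whatever $N_0$ is, the program accepts exactly when the sentence is true. By Lemma~\ref{lem:prog}, $\Th(M)$ is $\Pi^0_2$-hard.

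Now suppose that $M$ does not settle, so that $s$ is recurrent. Any sentence of arithmetic can be put effectively in the form
\[
\exists y_1\neg\,\exists y_2\neg\cdots\exists y_m\neg\,\varphi(y_1,\ldots,y_m)
\]
with $\varphi$ quantifier-free. We use the injective pairing $\langle a,y\rangle=(a+y)^2+a$, which is at least $\max(a,y)$. Define
\[
\begin{array}{l}
R_0=\{\langle\cdots\langle\langle0,y_1\rangle,y_2\rangle\cdots,y_m\rangle : \varphi(y_1,\ldots,y_m)\},\\[3pt]
R_{j+1}=\{a : \langle a,y\rangle\notin R_j\text{ for some }y\}.
\end{array}
\]
The sentence is true exactly when $0\in R_m$.

We build a program by induction on $j$. It will contain a nondecreasing unbounded function $t_j$. There will also be a bounded formula $\Phi_j(a)$, with $N$ and the program's values at $N$ as parameters, such that
\begin{equation}\label{eq:inv}
\text{for all }a<t_j(N):\qquad\Phi_j(a)\text{ holds at stage }N\iff a\in R_j .
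\end{equation}
For $j=0$, take $t_0(N)=N$ and the defining formula of $R_0$. This works because a code bounds its components.

Given $t_j$ and $\Phi_j$, let
\[
A_N=\{a : \langle a,y\rangle<t_j(N)\text{ and }\langle a,y\rangle\notin R_j\text{ for some }y\}
\]
for $N\ge N_0$, and let $A_{N_0-1}=\emptyset$. The sets $A_N\subseteq\{0,\ldots,N-1\}$ increase with $N$, and their union is $R_{j+1}$. By (\ref{eq:inv}), $A_N$ is defined at stage $N$ by
\[
\Phi_{j+1}(a):\qquad\exists y\,\bigl(\langle a,y\rangle<t_j(N)\wedge\neg\Phi_j(\langle a,y\rangle)\bigr).
\]
Replacing the displayed bound $t_j(N)$ by its Delay gives a definition of $A_{N-1}$ at stage $N$.

Let $u(N)$ count the $a<N$ such that no $a'\le a$ lies in $A_N\setminus A_{N-1}$. Thus $u(N)$ is the least element of $A_N\setminus A_{N-1}$, or $N$ if there is none. These differences are disjoint, so Search may be applied to $u$. Call the result $t_{j+1}$. It is nondecreasing by its definition, and unbounded by the injectivity condition.

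To verify (\ref{eq:inv}) for $j+1$, let $a<t_{j+1}(N)$. If $\Phi_{j+1}(a)$ holds at stage $N$, then $a\in A_N\subseteq R_{j+1}$. Conversely, suppose $a\in R_{j+1}$, say $a\in A_{N'}\setminus A_{N'-1}$. Then $u(N')\le a<N'$. If $N'\ge N$, we would have $t_{j+1}(N)\le a$. Hence $N'<N$, and $a\in A_N$ as required.

Finally, append a Count instruction whose value is positive exactly when $t_m(N)>0$ and $\Phi_m(0)$ holds at stage $N$. Whatever $N_0$ is, the program accepts exactly when $0\in R_m$. By Lemma~\ref{lem:prog}, this reduces $\TA$ to $\Th(M)$.

Apart from the formula $\chi_o$, the constructions use only propositions, Boolean connectives, $X$, $U$ and comparisons of $\prob_\bot$-terms.
\hfill$\Box$

\section{Conclusion}\label{sec:concl}

Restricting agents to the clock semantics does not make \Logic\ decidable, and an algorithm for the Skolem problem would not change this. For chains with a blind agent and named states, decidability is determined by the arguments of the active eigenvalues. When it fails, the degree of the theory is determined by whether random choices continue forever.

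Two questions are not settled by these results. First, the lower bounds use polynomial comparisons, and we do not know the corresponding classification when only thresholds $\prob_i(\phi)\bowtie c$ are allowed. Second, without a blind agent or names for the states, a rotation may be invisible to the logic. Theorem~\ref{thm:upper} still applies to such chains, but an exact classification would have to take the observations and the labelling into account.

\end{document}
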